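# Arbitrarily Accurate Local Tracking for State Constrained Pure-Feedback Systems With Input Delay and Unstable Actuator Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when unstable actuator zeros, such as those of a Padé model of input delay, limit the tracking accuracy of a nonlinear plant. The plant is a known, disturbance-free, analytic pure-feedback system of order $n$. The actuator is a dead time $\tau$ in series with a proper rational filter without imaginary zeros. The references range over a small neighborhood of a nondegenerate periodic or constant signal. An Euler–Lagrange expression assigns an index $\kappa(\lambda)\in\{0,\dots,n\}$ to each unstable zero $\lambda$. Under full state constraints, arbitrarily accurate tracking with bounded signals is possible from an open set of initial states if and only if the reference is known $\tau$ ahead and every index is at least $\max\{1,n-1\}$. The index condition always holds for plants that are non-affine in the input. Apart from at most $n-1$ zero locations, all zeros have the same index $m$. For such zeros, with $1\le m<i$ and $i$ at most the relative degree, the optimal error under the sole constraint $|y^{(i)}|\le M$ has exact order $M^{-m/(i-m)}$. It follows that, under full state constraints, a Padé model needs either no preview or more than any finite preview, whereas the delay itself needs exactly $\tau$. Two complements treat non-affine plants. One covers large references and uncertain models under an explicit authority condition. The other covers, locally and with a carrier running in advance, actuators with infinitely many unstable zeros.

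## 1 Introduction

Right half-plane zeros have long been recognized as a basic obstacle to output tracking. For linear plants they impose error bounds that no stabilizing controller can beat [1], [2]. Stable inversion avoids these bounds, but it uses the entire future of the reference [3]. Designs that promise an arbitrarily small error for general references therefore usually assume stable zero dynamics, or none at all.

Pure-feedback systems have no zero dynamics, and their adaptive control is well developed. In [4], the implicit function theorem was used to handle their non-affine structure. Barrier Lyapunov functions were applied to output constraints in [5] and to pure-feedback systems with full state constraints in [6].

Input delay changes the problem. Predictor feedback compensates it for known models [7], and [8] studied prescribed performance for uncertain systems with delays. Another approach replaces the delay by a Padé filter [9]. Wu and Wang [10] applied it to state constrained pure-feedback systems, aiming at bounded signals and an arbitrarily small tracking error. A Padé filter has unstable zeros, however, and the corresponding mode is absent from their Lyapunov function (see Remark 3). This raises the question of whether any controller can achieve their objective.

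The known nonlinear limitations suggest a negative answer. Necessary conditions of minimum-phase type for asymptotic tracking were given in [11]. In [12] and [13], linear performance limits were extended to systems whose zero dynamics are driven by the output alone.

Vibrational control [14] points the other way. Oscillatory inputs were used for tracking by underactuated systems in [15]. Closest to our construction, Bressan and Rampazzo [16] used terms quadratic in the velocity of a controlled coordinate as one-sided controls for the other coordinates of a mechanical system. This corresponds to index one below. Higher-order quadratic drifts appear in [17] as obstructions to controllability. Recently, [18] observed in an example that dither can stabilize internal dynamics during tracking, and noted that the required amplitude may rule out an arbitrarily small error.

To our knowledge, these works do not decide which unstable zeros limit causal tracking, or how state constraints affect the answer. We prove the following.

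1. For a known analytic plant, a rational actuator with dead time and no imaginary zeros, and references near a regular periodic signal (Definition 2), Theorem 1 gives a necessary and sufficient condition for arbitrarily accurate tracking under full state constraints. With fewer constraints, the corresponding condition is necessary, and it is sufficient outside at most $n-1$ zero locations.
2. Outside those locations, Theorem 2 gives the exact power law relating the optimal error to a bound on an output derivative.
3. Corollary 1 shows that, in this setting with full state constraints, no Padé model has the preview requirement of the delay it represents.
4. For non-affine plants, Theorem 3 gives a relay controller. It handles large references, matched disturbances and uncertain models under an authority condition. With a carrier running in advance, it also handles actuators with infinitely many unstable zeros near an equilibrium.

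Besides averaging, we borrow the lowering of derivative orders by coordinate changes [19], the Euler operator [20], and the use of wideband carriers against echoes [21].

Section 2 formulates the problem and defines the index. Section 3 constructs the controller, and Section 4 proves the theorems. Examples are worked out in Section 5, and Section 6 lists what remains open.

## 2 Problem Statement and Preliminaries

Consider the system

$$
\begin{cases}
\dot x_i=f_i(\bar x_i,x_{i+1}),& i=1,\dots,n,\\
x_{n+1}=q=G(d/dt)\,u(t-\tau),\\
y=x_1,
\end{cases}\tag{1}
$$

where $\bar x_i=(x_1,\dots,x_i)$, $u$ is the control and $\tau\ge0$. A pure input delay corresponds to $G=1$. The Padé model of order $N\ge1$ for a delay $\tau_0>0$ corresponds to $\tau=0$ and $G(s)=\Theta_N(-\tau_0s)/\Theta_N(\tau_0s)$, where $\Theta_N$ is a Hurwitz polynomial of degree $N$. Vectors carry the maximum norm.

**Assumption 1.** Each $f_i$ is real analytic on $\mathbb R^{i+1}$, and $|\partial f_i/\partial x_{i+1}|\ge g_0>0$.

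**Assumption 2.** $G\neq0$ is real rational, has relative degree $\rho\ge0$, has no zero on the imaginary axis, and is minimally realized. The set of its zeros in the open right half-plane is denoted by $\Lambda$.

Write $Y_j=(y,\dot y,\dots,y^{(j)})$. For $j\le n$, the derivative $y^{(j)}$ is a function of $\bar x_{j+1}$, and its partial derivative with respect to $x_{j+1}$ is $\prod_{i\le j}\partial f_i/\partial x_{i+1}$. Hence $\bar x_{j+1}\mapsto Y_j$ is an analytic diffeomorphism of $\mathbb R^{j+1}$. The plant can thus be written in either of the forms

$$
y^{(n)}=F(Y_{n-1},q),\qquad q=Q(Y_n).\tag{2}
$$

Next write $1/G(s)=\Pi(s)+H(sI-A)^{-1}B$. Here $\Pi$ is a polynomial of degree $\rho$, the pair $(A,B)$ is controllable, and the eigenvalues of $A$ are the zeros of $G$. The actuator equations become $\dot\chi=A\chi+Bq$ and $u(t-\tau)=\Pi(d/dt)q+H\chi$. With $r=n+\rho$, system (1) is equivalent to

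$$
y^{(r)}=v,\qquad \dot\chi=A\chi+BQ(Y_n),\qquad u(t-\tau)=U(X,v),\tag{3}
$$

where $X=(Y_{r-1},\chi)$ is the state. The map $(X,v)\mapsto(X,U(X,v))$ is a global diffeomorphism, so all signals are bounded exactly when $Y_r$ and $\chi$ are bounded. By controllability, each $\lambda\in\Lambda$ has a unique row vector $\ell_\lambda$ with

$$
\ell_\lambda A=\lambda\ell_\lambda,\qquad \ell_\lambda B=1.\tag{4}
$$

Fix $p\in\{0,\dots,n+1\}$. The constraints are

$$
|x_i(t)|\le k_{ci},\qquad i=1,\dots,p,\quad t\ge0.\tag{5}
$$

Full state constraints correspond to $p=n$. When $p=n+1$, the plant input $q$ is constrained as well.

**Assumption 3.** A smooth $P$-periodic nominal output $y_*$, possibly constant, is given. The plant motion that it determines satisfies (5) with strict inequalities.

By Assumption 2, $y_*$ determines a unique $P$-periodic solution $X_*$ of (3). Let $\mathcal R_\delta$ be the set of smooth references $y_d:\mathbb R\to\mathbb R$ with $\|(y_d-y_*)^{(j)}\|_\infty\le\delta$ for $0\le j\le r$. These references need not be periodic. The tracking error is $\tilde y=y-y_d$.

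A *controller with preview* $T\in[0,\infty)$ assigns to $X(0)$ and $y_d$ a piecewise continuous input on $[-\tau,\infty)$, such that $u(t)$ depends on $y_d$ only through its restriction to $(-\infty,t+T]$. Once its initial memory is fixed, every well-posed deterministic feedback with this preview, adaptive or not, defines such a map.

**Definition 1.** *Accurate tracking* is possible with preview $T$ if there are $\delta>0$ and a nonempty open set $\mathcal O$ with the following property. For every $\varepsilon>0$, some controller with preview $T$ ensures that, for all $X(0)\in\mathcal O$ and $y_d\in\mathcal R_\delta$, all signals are bounded on $[0,\infty)$, the constraints (5) hold, and $\limsup_{t\to\infty}|\tilde y(t)|\le\varepsilon$.

The essential point is that $\delta$ does not depend on $\varepsilon$.

**Lemma 1** (Landau–Kolmogorov inequality [22]). For each $i\ge1$ there is $C_i$ such that every $g\in W^{i,\infty}([t_0,\infty))$ satisfies

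$$
\|g^{(j)}\|_\infty\le C_i\,\|g\|_\infty^{1-j/i}\,\|g^{(i)}\|_\infty^{j/i},\qquad 0\le j<i.
$$

Now regard $y,\dot y,\dots$ as independent variables. Put $\partial_j=\partial/\partial y^{(j)}$, and let $D=\sum_jy^{(j+1)}\partial_j$ be the total derivative. For $\lambda\in\mathbb C$ define

$$
\mathcal E_\lambda Q=\sum_{j\ge0}(\lambda-D)^j\,\partial_jQ .
$$

Up to the factor $e^{-\lambda t}$, this is the Euler–Lagrange expression of $\int e^{-\lambda t}Q\,dt$. The **index** $\kappa(\lambda)$ is half the order of the highest derivative of $y$ on which $\mathcal E_\lambda Q$ depends. It is zero if $\mathcal E_\lambda Q$ is a function of $y$ alone.

**Lemma 2.** For each $\lambda\in\mathbb C$ there are $k\in\{0,\dots,n\}$ and complex-valued analytic functions $V(Y_{n-1})$ and $R(Y_k)$ such that

$$
Q=(D-\lambda)V+R,\qquad\text{with } k=0\ \text{ or }\ \partial_k^2R\not\equiv0.\tag{6}
$$

Every such decomposition has $k=\kappa(\lambda)$. If $k\ge1$, the function $c_\lambda:=\partial_k^2R$ does not depend on the decomposition.

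*Proof.* Start from $V=0$, $R=Q$ and $k=n$. If $k\ge1$ and $R$ is affine in $y^{(k)}$, then $\partial_kR$ is a function of $Y_{k-1}$. Let $W(Y_{k-1})$ be its integral with respect to $y^{(k-1)}$, taken from $0$. Then

$$
R-DW\ \text{ depends on } Y_{k-1}\text{ only}.\tag{7}
$$

Replace $(V,R,k)$ by $(V+W,\ R-DW+\lambda W,\ k-1)$. After at most $n$ repetitions we reach (6).

Since $\partial_jD=D\partial_j+\partial_{j-1}$, with $\partial_{-1}=0$, a telescoping sum gives

$$
\mathcal E_\lambda(D-\lambda)V=0.\tag{8}
$$

Thus $\mathcal E_\lambda Q=\mathcal E_\lambda R$, which is a function of $Y_{2k}$. For $k\ge1$, only the term $j=k$ can contain $y^{(2k)}$, and $\partial_{2k}\mathcal E_\lambda Q=(-1)^k\partial_k^2R$. Both claims follow. ∎

**Definition 2.** The nominal output $y_*$, with derivative vector $Y^*(t)$, is *regular* if the functions

$$
t\mapsto e^{-\lambda t}c_\lambda(Y^*(t)),\qquad \lambda\in\Lambda,\quad \kappa(\lambda)\ge1,
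$$

are linearly independent over $\mathbb C$.

This condition is mild. The shift by $P$ multiplies these functions by $e^{-\lambda P}$, so they are independent whenever none vanishes identically and these multipliers are distinct. Since each $c_\lambda$ is analytic and not identically zero, for all but countably many $P$ the regular outputs contain an open dense set of smooth $P$-periodic functions.

If $f_n$ is not affine in $q$, then $\kappa(\lambda)=n$ and $c_\lambda=\partial_n^2Q=-F_{qq}/F_q^3$ for every $\lambda$. In that case $y_*$ is regular as soon as $\partial^2f_n/\partial q^2$ is nonzero at one point of the nominal motion.

## 3 Controller Design

The output is made to follow $y_d+\phi$, where $\phi$ is a train of short pulses. The pulses are arbitrarily small, but one of their derivatives is not. Its mean square serves as a control for the unstable zero dynamics.

**Step 1: Lowering the order.** We construct real analytic functions $R_j$ such that

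$$
Q=\sum_{j=0}^{n-m}D^jR_j(Y_m),\tag{9}
$$

where either $m=0$ or some $R_j$ is not affine in $y^{(m)}$. Start with $m=n$ and $R_0=Q$. If $m\ge1$ and every $R_j$ is affine in $y^{(m)}$, then (7) gives $R_j=DW_j+\hat R_j$, with $W_j$ and $\hat R_j$ depending on $Y_{m-1}$. Substitution lowers $m$ by one, and we repeat until the process stops.

Put $R_\lambda=\sum_j\lambda^jR_j$. Since $D-\lambda$ divides $D^j-\lambda^j$, we have $Q=(D-\lambda)V+R_\lambda$ for a function $V$ of $Y_{n-1}$. By (8), $\kappa(\lambda)\le m$.

Suppose $m\ge1$. At a point where some $\partial_m^2R_j$ is nonzero, $\partial_m^2R_\lambda$ is a nonzero polynomial in $\lambda$ of degree at most $n-m$. By Lemma 2, $\kappa(\lambda)=m$ for all but at most $n-m$ values of $\lambda$, and in that case $c_\lambda=\partial_m^2R_\lambda$.

We call $m=\max_\lambda\kappa(\lambda)$ the *index of the plant*, and we call $\lambda$ *exceptional* if $\kappa(\lambda)<m$. There are at most $n-1$ exceptional values. The index equals $n$ exactly when $f_n$ is not affine in $q$. When it is zero, (9) is the input–output equation of a system that is linear up to output injection [23], after a change of the output variable.

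In the remaining steps we assume that $m\ge1$, that $\Lambda$ is nonempty and contains no exceptional value, and that $y_*$ is regular.

**Step 2: Coordinates for the zero dynamics.** Define

$$
\eta=\chi-\sum_{j=1}^{n-m}\sum_{i=0}^{j-1}A^{j-1-i}B\,D^iR_j .
$$

The subtracted term depends on $Y_{n-1}$ only, so $(Y_{r-1},\eta)$ are global state coordinates. Using (9) and the identity $(D-A)\sum_{i<j}A^{j-1-i}D^i=D^j-A^j$, we obtain

$$
\dot\eta=A\eta+\Psi(Y_m),\qquad \Psi=\sum_{j=0}^{n-m}A^jB\,R_j .\tag{10}
$$

Let $\eta_*$ be the nominal periodic solution, and put $w(t)=\partial_m^2\Psi(Y^*_m(t))$. By (4),

$$
\ell_\lambda w(t)=c_\lambda(Y^*(t)),\qquad\lambda\in\Lambda.\tag{11}
$$

**Step 3: A periodic gain.** Choose real coordinates in which $A=\operatorname{diag}(A_+,A_-)$, where $-A_+$ and $A_-$ are Hurwitz. Split $w=(w_+,w_-)$ accordingly. Following the classical Gramian construction, set

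$$
S(t)=\int_t^\infty e^{A_+(t-s)}w_+(s)w_+(s)^Te^{A_+^T(t-s)}\,ds .
$$

This matrix is smooth and $P$-periodic. We claim that it is positive definite.

If $S(t_0)$ were singular, the complex rows $\ell$ with $\ell e^{-A_+s}w_+(s)=0$ for all $s\ge t_0$ would form a nonzero space. By periodicity of $w$, this space is invariant under right multiplication by $e^{-A_+P}$. It therefore contains a left eigenvector $\ell$ of $e^{-A_+P}$, and for this $\ell$ the identity extends to all real $s$.

On the generalized eigenspace of $\lambda$, the matrix $e^{-A_+P}-e^{-\lambda P}I$ equals $A_+-\lambda I$ times a commuting invertible matrix. Hence $\ell$ is a nontrivial linear combination of the $\ell_\lambda$. By (11), this contradicts regularity.

Now put $K=(-w_+^TS^{-1},\ 0)$. Since $\dot S=A_+S+SA_+^T-w_+w_+^T$, the substitution $z_+=S\zeta$ turns the first block of

$$
\dot z=(A+wK)z\tag{12}
$$

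into $\dot\zeta=-A_+^T\zeta$. The second block is a stable system driven by the first. Thus (12) is exponentially stable.

**Step 4: The control law.** Let $\theta$ be the $P$-periodic solution of $\dot\theta=A\theta+w$, which exists by Assumption 2. Fix $\sigma\in C_c^\infty((0,1))$ with $\int_0^1(\sigma^{(m)})^2=2$. Because $m\ge1$, we also have $\int_0^1\sigma^{(m)}=0$.

Choose $\alpha>0$ and times $0=t_0<t_1<\cdots$ tending to infinity. Put $h_l=t_{l+1}-t_l$ and $z=\eta-\eta_*-\alpha\theta$. On $[t_l,t_{l+1})$ apply

$$
\begin{aligned}
a_l&=\alpha+K(t_l)z(t_l),\qquad
\phi(t)=h_l^m\sqrt{a_l}\;\sigma\!\left(\frac{t-t_l}{h_l}\right),\\
v&=y_d^{(r)}+\phi^{(r)}-\sum_{j=0}^{r-1}\binom rj(\tilde y-\phi)^{(j)}.
\end{aligned}\tag{13}
$$

The bias $\alpha$ keeps $a_l$ positive, as shown below.

The physical input is $u(t)=U(X(t+\tau),v(t+\tau))$. As in predictor feedback [7], $X(t+\tau)$ is computed from $X(t)$ and the stored input. The law therefore needs preview $\tau$.

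## 4 Stability Analysis and Feasibility Check

### 4.1 Stability

The stability proof does not need (10) to be linear in $\eta$, so we give it in general form.

**Lemma 3.** Consider $y^{(r)}=v$, $\dot\eta=\psi(\eta,Y_m)$, where $\psi$ is smooth and $1\le m\le r$. Let $(y_*,\eta_*)$ be a smooth $P$-periodic solution, and let $A(t)=\partial_\eta\psi$ and $w(t)=\partial_m^2\psi$ along it. Suppose that $\theta$ and $K$ are smooth and $P$-periodic, that $\dot\theta=A\theta+w$, and that (12) is exponentially stable.

Then there is $C$ such that the following holds for all sufficiently small $\alpha>0$, with $\delta=\alpha^{3/2}$. Suppose that all $h_l\le\delta$, that $y_d\in\mathcal R_\delta$, and that

$$
|z(0)|<\delta,\qquad |Y_{r-1}(0)-Y_{r-1}^*(0)|<\delta .\tag{14}
$$

Then (13) is well defined for all $t\ge0$, and

$$
|\eta-\eta_*|+|Y_m-Y_m^*|\le C\sqrt\alpha,\tag{15}
$$

$$
|\tilde y^{(j)}(t)|\le C\big(h_l^{m-j}+e^{-t/2}\big),\qquad t\in[t_l,t_{l+1}],\quad 0\le j\le r.\tag{16}
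$$

*Proof.* The constants below are independent of $\alpha$, $l$, the partition, the reference and the initial state. Choose $c_0\in(0,1]$ such that $|K(t)z|\le\frac12$ whenever $|z|\le c_0$. We prove by induction that $|z(t_l)|\le c_0\alpha$. For $l=0$ and small $\alpha$, this follows from (14).

Suppose the bound holds up to $l$. Then $a_0,\dots,a_l\in[\alpha/2,3\alpha/2]$, and $\phi$ is smooth on $[0,t_{l+1}]$. By (13), $(d/dt+1)^r(\tilde y-\phi)=0$. Hence

$$
|(\tilde y-\phi)^{(j)}(t)|\le C\delta e^{-t/2},\qquad 0\le j\le r.\tag{17}
$$

Since $\psi$ is bounded on a neighborhood of the nominal orbit and $h_l\le\delta$, the solution stays in that neighborhood on $[t_l,t_{l+1}]$. With $s=(t-t_l)/h_l$, it satisfies

$$
\begin{aligned}
\eta(t)&=\eta_*(t_l)+z(t_l)+\alpha\theta(t_l)+O(\delta),\\
y^{(j)}(t)&=y_*^{(j)}(t_l)+O(\delta),\qquad j<m,\\
y^{(m)}(t)&=y_*^{(m)}(t_l)+\sqrt{a_l}\,\sigma^{(m)}(s)+O(\delta).
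\end{aligned}\tag{18}
$$

The increment in $\eta$ is $O(\alpha)$ and the increment in $y^{(m)}$ is $O(\sqrt\alpha)$. Taylor's formula therefore gives

$$
\dot\eta(t)-\dot\eta_*(t)=A(z+\alpha\theta)+\partial_m\psi\,\sqrt{a_l}\,\sigma^{(m)}(s)+\tfrac12w\,a_l\,\sigma^{(m)}(s)^2+O(\delta),
$$

where $A$, $z$, $\theta$, $w$ and the nominal value of $\partial_m\psi$ are taken at $t_l$.

Subtract $\alpha\dot\theta(t)=\alpha(A\theta+w)(t_l)+O(\delta)$ and integrate over the interval. The term linear in $\sigma^{(m)}$ vanishes, and the quadratic term contributes $h_lwa_l$. Thus

$$
\begin{aligned}
z(t_{l+1})&=z(t_l)+h_l(A+wK)(t_l)\,z(t_l)+O(h_l\delta)\\
&=\Xi(t_{l+1},t_l)\,z(t_l)+O(h_l\delta),
\end{aligned}
$$

where $\Xi$ is the transition matrix of (12).

We have $|\Xi(t,t')|\le Ce^{-c(t-t')}$ for some $c>0$. Moreover, $\sum_{i\le l}h_ie^{-c(t_{l+1}-t_{i+1})}\le e^c/c$, because all $h_i\le1$. Iterating the recursion gives $|z(t_{l+1})|\le C'\alpha^{3/2}$, which is at most $c_0\alpha$ for small $\alpha$. This closes the induction.

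Finally, (15) follows from (18), and (16) follows from (17) and the definition of $\phi$. ∎

**Remark 1.** Lemma 3 also applies to unstable zeros inside a plant. A smooth single-input single-output control-affine system of relative degree $r\ge2$ has a local normal form $y^{(r)}=v$, $\dot\eta=\psi(\eta,Y_{r-1})$. At an equilibrium, the lemma applies with $m=r-1$ whenever $\partial_\eta\psi$ is nonsingular and $(\partial_\eta\psi,\partial_{r-1}^2\psi)$ is stabilizable. No minimum-phase assumption is needed.

### 4.2 Feasibility

We next show what no controller can do.

**Lemma 4.** Fix $\delta>0$ and $T\ge0$. Suppose that either

(i) $T<\tau$ and $k=0$, or

(ii) $k=\kappa(\lambda)<r$ for some $\lambda\in\Lambda$.

Then there is $\gamma>0$ with the following property. Let a controller with preview $T$ keep all signals bounded for all $y_d\in\mathcal R_\delta$ and all $X(0)$ in a nonempty open set. For each such $X(0)$, some $y_d\in\mathcal R_\delta$ gives

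$$
\limsup_{t\to\infty}\ \max_{0\le j\le k}|\tilde y^{(j)}(t)|\ge\gamma.\tag{19}
$$

*Proof.* Call $\beta\in C_c^\infty((T,\infty))$ a *bump* if $\|\beta^{(j)}\|_\infty<\delta$ for $j\le r$. We first find a bump $\beta$ and a number $\gamma>0$, both independent of the controller, with the following property.

> (∗) Let $t'\ge0$ be a multiple of $P$, and let $y_1\in\mathcal R_\delta$ equal $y_*$ on $[t',\infty)$. For at least one of the references $y_1$ and $y_1+\beta(\cdot-t')$, we have $\max_{j\le k}|\tilde y^{(j)}(t'')|>\gamma$ at some time $t''\ge t'$.

The two references agree up to $t'+T$. They therefore produce the same input up to $t'$ and the same state up to $t'+\tau$. In case (i), it suffices to take $\beta(\tau)>0$ and $\gamma=\beta(\tau)/3$.

In case (ii), take the decomposition (6) and put $\zeta=\ell_\lambda\chi-V(Y_{n-1})$. Then $\dot\zeta=\lambda\zeta+R(Y_k)$. Every bounded solution consequently satisfies

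$$
\zeta(t)=-\int_0^\infty e^{-\lambda s}R(Y_k(t+s))\,ds.\tag{20}
$$

Write $R[g]$ for $R$ evaluated on a signal $g$ and its derivatives, and define

$$
\mathcal J(\beta)=\int_0^\infty e^{-\lambda s}\big(R[y_*+\beta]-R[y_*]\big)\,ds .
$$

Suppose that $\mathcal J$ vanished on all bumps. Taking first variations and integrating by parts would give $(\mathcal E_\lambda R)[y_*+\beta]=0$ on $(T,\infty)$ for every bump. The derivatives of $y_*+\beta$ of orders $0,\dots,2k$ at time $T+1$ fill an open set. By analyticity, $\mathcal E_\lambda R\equiv0$. Lemma 2 then gives $k=0$, so $\mathcal E_\lambda R=R'$ and $R$ is constant. But then (20) forces $\zeta(0)=-R/\lambda$, which cannot hold on an open set of initial states.

Hence $\mathcal J(\beta)\ne0$ for some bump. Let $L>0$ be a Lipschitz constant of $R$ on the closed $(\delta+1)$-neighborhood of the orbit of $Y_k^*$. Choose $\gamma\in(0,1)$ with

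$$
2L\gamma/\operatorname{Re}\lambda<|\mathcal J(\beta)| .
$$

If (∗) failed, then for each of the two references, replacing $y$ by that reference in (20) at $t=t'$ would change the integral by at most $L\gamma/\operatorname{Re}\lambda$. Both runs have the same $\zeta(t')$. This would give $|\mathcal J(\beta)|\le2L\gamma/\operatorname{Re}\lambda$, a contradiction.

Now apply (∗) repeatedly, starting from $y_*$. At each stage keep the reference that gives the large error, and choose the next $t'$ beyond both $t''+T$ and the supports of all bumps used so far. By causality, later stages do not change the errors already obtained, since $Y_k$ is part of the state. The limiting reference lies in $\mathcal R_\delta$ and satisfies (19). ∎

Lemma 4 becomes quantitative when an output derivative is bounded. In case (ii), suppose that a controller also guarantees $|y^{(i)}|\le M$ and $\limsup|\tilde y|\le\varepsilon$, where $k<i\le r$ and $0<\varepsilon\le1$. Take $M\ge1$ large enough to bound $|y_d^{(i)}|$ on $\mathcal R_\delta$. Applying Lemma 1 on late half-lines, we find from (19) that $\gamma\le2C_i\,\varepsilon^{1-k/i}M^{k/i}$. That is,

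$$
\varepsilon\ge c\,M^{-k/(i-k)},\tag{21}
$$

where $c>0$ is independent of the controller and of $M$.

**Theorem 1.** Let Assumptions 1–3 hold, and consider the condition

$$
T\ge\tau\qquad\text{and}\qquad\kappa(\lambda)\ge\max\{1,\,p-1\}\quad\text{for all }\lambda\in\Lambda.\tag{22}
$$

(a) Condition (22) is necessary for accurate tracking with preview $T$.

(b) If $y_*$ is regular and all plant states are constrained, that is, $p\ge n$, then (22) is also sufficient. The same holds for $p<n$ if $y_*$ is regular and no unstable zero is exceptional.

(c) If $y_*$ is regular, $T\ge\tau$, $f_n$ is not affine in $q$, and $\rho=0$, then a single controller meets Definition 1 with $\tilde y(t)\to0$.

*Proof.* (a) If $T<\tau$, or if some unstable zero has index zero, Lemma 4 gives a positive lower bound on the error. It remains to exclude $1\le\kappa(\lambda)\le p-2$. The derivative $y^{(p-1)}$ is a continuous function of $\bar x_p$. Hence (5) bounds it by a constant $M$ that is independent of the controller. Inequality (21) with $i=p-1$ again gives a positive lower bound.

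(b) If $\Lambda$ is empty, use the formula for $v$ in (13) with $\phi=0$. For initial states within $\delta$ of $X_*(0)$, we get $\tilde y\to0$ and $|Y_r-Y_r^*|=O(\delta)$. The state $\chi$ is bounded because $A$ is Hurwitz, and (5) holds for small $\delta$.

Let $\Lambda$ be nonempty. Then (22) gives $m\ge\max\{1,p-1\}$. If $p\ge n$, no unstable zero is exceptional. Indeed, for $m=n$ there are no exceptional values, and for $m=n-1$ condition (22) forces $\kappa(\lambda)=m$.

The design of Section 3 and Lemma 3 therefore apply under either hypothesis. Since $p-1\le m$, estimate (15) and Assumption 3 give (5) when $\alpha$ is small. Fix such an $\alpha$. This fixes $\delta$ and the open set $\mathcal O$ defined by (14).

Now take all $h_l$ equal to some $h\le\delta$. By (15) and (16), all signals are bounded and $\limsup|\tilde y|\le Ch^m$. Since $h$ can be arbitrarily small, accurate tracking is possible.

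(c) The case $\Lambda=\emptyset$ was treated above. Otherwise $m=n=r$, and we take $h_l=\delta/(l+1)$. Then $t_l\to\infty$, and (16) shows that $Y_r$ is bounded and $\tilde y\to0$. ∎

Now drop (5). For given $\delta$, $\mathcal O$ and $T$, let $E_i(M)$ be the infimum of the accuracies $\varepsilon$ that can be guaranteed with bounded signals under the sole constraint $|y^{(i)}(t)|\le M$, $t\ge0$.

**Theorem 2.** Let Assumptions 1–3 hold, with $y_*$ regular and $T\ge\tau$. Suppose that $m\ge1$ and that $\Lambda$ is nonempty and contains no exceptional value. Then there are $\delta>0$, a nonempty open set $\mathcal O$ and constants $c,C>0$ such that

$$
c\,M^{-m/(i-m)}\le E_i(M)\le C\,M^{-m/(i-m)}
$$

for $m<i\le r$ and all sufficiently large $M$. A lower bound of this order holds for every choice of $\delta$, $\mathcal O$ and finite $T$.

*Proof.* The lower bound is (21) with $k=m$. For the upper bound, fix a small $\alpha$ in Lemma 3 and take $h_l=h$. By (16), there is $C''$ such that $|y^{(i)}|\le C''h^{m-i}$ and $\limsup|\tilde y|\le C''h^m$. Choose $h=(C''/M)^{1/(i-m)}$, which is at most $\delta$ for large $M$. ∎

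For $m=0$, Lemma 4 gives an error floor that is independent of $M$. Linear plants belong to this case.

**Corollary 1.** Let Assumptions 1 and 3 hold with $p=n$, and let $\tau_0>0$.

(a) With the true delay $\tau_0$, accurate tracking is possible exactly when $T\ge\tau_0$.

(b) With a Padé model of any order for which $y_*$ is regular, accurate tracking is either possible with $T=0$ or impossible for every finite $T$.

(c) If $\partial^2f_n/\partial q^2$ is nonzero somewhere along the nominal motion, then every Padé model admits accurate tracking with $T=0$, and even with $\tilde y\to0$.

*Proof.* Apply Theorem 1. The true delay has $\Lambda=\emptyset$. A Padé model has $\tau=0$ and $\rho=0$, and the second condition in (22) does not involve $T$. ∎

**Remark 2.** The set (14) lies within $O(\alpha)$ of $X_*(0)$. It need not contain that point, because the pulses push only in the direction $+w$. If the linearization along $X_*$ is controllable, an initial steering phase lasting a whole number of periods extends the result to a neighborhood of $X_*(0)$.

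**Remark 3.** Corollary 1 does not validate the controller of [10]. In that closed loop, the equations for $x$, for $q=\chi-u$ and for the controller states do not contain the Padé state $\chi$. That state obeys $\dot\chi=\lambda\chi-2\lambda q$ with $\lambda=2/\tau_0$. With the other initial values fixed, including $q(0)$, at most one value of $\chi(0)$ gives a bounded solution.

### 4.3 Large signals, uncertain models and echoes

For non-affine plants, the pulses can act on the plant directly, without measuring the actuator state. Consider

$$
y^{(n)}=F(Y_{n-1},q)+d(t),\qquad q(t)=\int_{[0,\infty)}u(t-s)\,\nu(ds).\tag{23}
$$

Here $F$ is as in (2), $d$ is measurable, and $\nu$ is a finite signed measure with

$$
\nu_0=\nu(\{0\})\ne0,\qquad \bar\nu=\nu([0,\infty))\ne0 .
$$

This class contains every Padé filter. It also contains $G(s)=1+2e^{-s}$, which has infinitely many unstable zeros.

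Let $\Omega\subset\mathbb R^n$ be compact and let $\Gamma>\mu>0$. Call $(y_d,d)$ *admissible* if, at all times, the ball of radius $\mu$ about $(y_d,\dots,y_d^{(n-1)})$ lies in $\Omega$ and $|y_d^{(n)}|+|d|\le\Gamma-\mu$. Put $\tilde Y=(\tilde y,\dots,\tilde y^{(n-1)})$ and $\varsigma=(d/dt+1)^{n-1}\tilde y$. A *relay controller* uses only the signs

$$
b_l=-\operatorname{sgn}\varsigma(lh),\qquad l=0,1,\dots,
$$

where $\operatorname{sgn}0=1$. For $t<0$ it applies a signal that is independent of $y_d$ and $d$.

**Theorem 3.** Consider either of the following cases.

(a) The measure $\nu$ has an integrable density on $(0,\infty)$. There are $q_0\in\mathbb R$ and step functions $\sigma_\pm$ on $[0,1)$ with mean zero such that

$$
\pm\int_0^1F(\xi,q_0+\sigma_\pm(s))\,ds\ge\Gamma\qquad\text{for all }\xi\in\Omega.\tag{24}
$$

(b) The measure $\nu$ is arbitrary as above. At some $\xi_*=(y_0,0,\dots,0)$ and $q_*$, we have $F(\xi_*,q_*)=0$ and $F_{qq}(\xi_*,q_*)\ne0$. The number $\Gamma>0$ and a ball $\Omega$ about $\xi_*$ are suitably chosen, depending only on $F$, $\nu$ and this equilibrium.

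Then for every $\mu\in(0,\Gamma)$ and $\varepsilon>0$ there is a relay controller with the following property. For all admissible $(y_d,d)$ and all $|\tilde Y(0)|\le c_n\mu$, the signals $u$ and $q$ are bounded, $Y_{n-1}(t)\in\Omega$ for $t\ge0$, and $\limsup|\tilde y|\le\varepsilon$. The constant $c_n>0$ depends only on $n$.

In case (a), the input is constant for $t<0$, and the controller uses only $q_0$, $\sigma_\pm$, $\nu_0$, $\bar\nu$ and a sufficiently small $h$. In case (b), the input is periodic for $t<0$, and the controller uses the model.

*Proof.* Let $\langle\cdot\rangle_l$ denote the average over $[lh,(l+1)h)$. For each small $h$, we encode the signs causally into a bounded input so that $q$ is bounded independently of $h$ and

$$
b_l\,\langle F(\xi,q(\cdot))\rangle_l\ge\Gamma-\mu/4\tag{25}
$$

for all $\xi\in\Omega$, all $l$ and all sign sequences. We then show that (25) suffices.

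*Encoding in case (a).* Put $\varrho(t)=\sigma_{b_l}(t/h-l)$ on the $l$th interval, and $\varrho=0$ for $t<0$. Apply $u=q_0/\bar\nu+\varrho/\nu_0$. If $g$ is the density of $\nu$ on $(0,\infty)$, then

$$
q=q_0+\varrho+(g*\varrho)/\nu_0 .
$$

The primitive of $\varrho$ is $O(h)$. Approximate $g$ in $L^1$ by functions in $C_c^1((0,\infty))$ and integrate by parts. This gives $\|g*\varrho\|_\infty\to0$ as $h\to0$, uniformly over sign sequences. Hence (24) implies (25).

*Encoding in case (b).* Rescale $u$ so that $\nu_0=1$, and let $\nu'$ be the restriction of $\nu$ to $(0,\infty)$. Fix an integer $J>2\|\nu'\|^2$, where $\|\nu'\|$ is the total variation, and put

$$
\Delta(s)=\frac1J\sum_{j=1}^J\cos js,\qquad \sigma(t)=\sqrt{2J}\,\Delta(\omega t).
$$

The carrier $\sigma$ has mean zero, and the mean over $t$ of $\sigma(t)\sigma(t-s)$ is $\Delta(\omega s)$.

The mean of $|\Delta|$ is at most $(2J)^{-1/2}$. By dominated convergence, the average of $\int|\Delta(\omega s)|\,|\nu'|(ds)$ over $\omega\in[W,2W]$ therefore has a limit below $\frac12$ as $W\to\infty$. The Laplace transform $\hat\nu$ is a nonzero bounded analytic function on the right half-plane, so its boundary zeros have measure zero. Consequently there are arbitrarily large $\omega$ such that

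$$
\int|\Delta(\omega s)|\,|\nu'|(ds)\le\tfrac12,\qquad \hat\nu(\mathrm ij\omega)\ne0\quad(1\le j\le J).\tag{26}
$$

For such $\omega$, some trigonometric polynomial $\hat\sigma$ satisfies $\nu*\hat\sigma=\sigma$.

Write $F_1=F_q(\xi_*,q_*)$ and $F_2=F_{qq}(\xi_*,q_*)$. Both are nonzero. By the implicit function theorem, for small $\alpha$ there is $q_0=q_*+O(\alpha^2)$, independent of $\omega$, such that $F(\xi_*,q_0+\alpha\sigma)$ has mean zero. Let $b(t)=b_l$ on the $l$th interval and $b=0$ for $t<0$. Apply

$$
u=q_0/\bar\nu+\alpha\hat\sigma+\alpha^2\operatorname{sgn}(F_2)\,b\sigma .
$$

Then $q=q_0+\alpha\sigma+\alpha^2\varrho$, where $\varrho=\operatorname{sgn}(F_2)\,\nu*(b\sigma)$ is bounded independently of $h$ and $\omega$. Taylor's formula gives

$$
F(\xi_*,q)=F(\xi_*,q_0+\alpha\sigma)+\alpha^2F_1\varrho+\alpha^3F_2\,\sigma\varrho+O(\alpha^4).
$$

For each $s\ge0$, the function $b(\cdot-s)$ has at most one jump inside a sampling interval. Hence, uniformly in $s$, $l$ and the signs,

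$$
\begin{aligned}
\langle(b\sigma)(\cdot-s)\rangle_l&=O\big((\omega h)^{-1}\big),\\
\langle\sigma\cdot(b\sigma)(\cdot-s)\rangle_l&=\Delta(\omega s)\,\langle b(\cdot-s)\rangle_l+O\big((\omega h)^{-1}\big).
\end{aligned}
$$

Integrate these relations against $\nu$. In the second one, the atom at zero contributes $b_l$, and by (26) the rest contributes at most $\frac12$ in modulus, up to the error term. Therefore

$$
b_l\langle F(\xi_*,q)\rangle_l\ge\tfrac12|F_2|\alpha^3-O(\alpha^4)-O\big((\omega h)^{-1}\big).
$$

Fix a small $\alpha$ and put $\Gamma=|F_2|\alpha^3/4$. Then fix a sufficiently small ball $\Omega$ about $\xi_*$. For each $h$, a sufficiently large $\omega$ satisfying (26) gives (25).

*The closed loop.* Since $(d/dt+1)^{n-1}\tilde y=\varsigma$, there is $L_n\ge1$ such that $|\varsigma|\le L_n|\tilde Y|$, $|\dot\varsigma-\tilde y^{(n)}|\le L_n|\tilde Y|$, and

$$
|\tilde Y(t)|\le L_n\Big(e^{-(t-t')/2}|\tilde Y(t')|+\sup_{[t',t]}|\varsigma|\Big),\qquad t\ge t'\ge0.\tag{27}
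$$

As long as $|\tilde Y|\le\mu/(4L_n)$, we have $Y_{n-1}\in\Omega$. Also, $|\dot Y_{n-1}|$ and $|\dot\varsigma|$ are then bounded by a constant $C$ independent of $h$. Using (25) with $\xi=Y_{n-1}(lh)$, we obtain for small $h$

$$
b_l\big[\varsigma((l+1)h)-\varsigma(lh)\big]\ge h\Big[\Gamma-\frac\mu4-O(h)-(\Gamma-\mu)-\frac\mu4\Big]\ge\frac{h\mu}4 .
$$

It follows that

$$
|\varsigma((l+1)h)|\le\max\{|\varsigma(lh)|-h\mu/4,\ Ch\}.\tag{28}
$$

In particular, $|\varsigma(t)|\le|\varsigma(0)|+2Ch$. With $c_n=1/(16L_n^3)$, estimate (27) gives $|\tilde Y|\le\mu/(8L_n)+2L_nCh$. For small $h$, the threshold $\mu/(4L_n)$ is therefore never reached.

By (28), eventually $|\varsigma|\le2Ch$. Then (27) gives $\limsup|\tilde Y|\le2L_nCh$, which is at most $\varepsilon$ for small $h$. ∎

When $d=0$ and the model is known, a dead time $\tau$ can be added to (23). The signs $b_l$ are then computed by prediction, with preview $\tau$.

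## 5 Example Illustration

**Example 1.** The plant simulated in [10] is

$$
\dot x_1=0.2x_1+10x_2,\qquad
\dot x_2=0.6e^{-x_1^4x_2^2}+\big(10+0.5e^{-x_2^2}\big)q+0.4\sin q,
$$

with reference $y_d=1.5\sin t+\cos t$ and constraints $|x_1|\le3.8$, $|x_2|\le6$. Here

$$
F=0.2\dot y+6e^{-x_1^4x_2^2}+\big(100+5e^{-x_2^2}\big)q+4\sin q .
$$

Let $\Omega$ correspond to the box $|x_1|\le1.82$, $|x_2|\le0.19$, and take $q_0=-0.048$. On $\Omega$,

$$
|0.2\dot y|\le0.46,\qquad 6e^{-x_1^4x_2^2}\in[4.03,\,6],\qquad \big(100+5e^{-x_2^2}\big)q_0\in[-5.04,\,-5.03].
$$

The sum of these three terms has modulus below $1.5$.

Let $q_0+\sigma_\pm$ take the two values $\pm\pi/2$ and $\mp3\pi/2$, with durations chosen to give mean $q_0$. Then $\sin(q_0+\sigma_\pm)\equiv\pm1$, so (24) holds with $\Gamma=2.5$. Along the reference, $|y_d|$ and $|\ddot y_d|$ are below $1.81$, and $|x_2|$ is below $0.184$.

Theorem 3(a) thus applies to a Padé model of any order. From small initial errors, the relay tracks this reference and all nearby ones to any accuracy, without preview. It keeps the constraints, uses $|u|<5$, and tolerates every disturbance with $|d|\le0.6$ in (23).

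With the true delay, Corollary 1 shows that accurate tracking of the nearby references is impossible without preview. So the objective of [10] is attainable on its Padé model, but not on the delay system that the model represents.

**Example 2.** Let $\dot x_1=x_2$, $\dot x_2=x_3$ and $\dot x_3=q-x_{m+1}^2$, with $m\in\{0,1,2\}$. Take any actuator satisfying Assumption 2 that has an unstable zero, and let $T\ge\tau$. Then

$$
\mathcal E_\lambda Q=\lambda^3+2(\lambda-D)^my^{(m)} .
$$

Every zero has index $m$, and every $y_*$ is regular. The three plants have the same linearization at the origin, but their tracking limits differ.

| Nonlinear term | Index | Tracking limit |
|---|---|---|
| $x_1^2$ | 0 | Positive error floor, even without constraints |
| $x_2^2$ | 1 | Optimal error of order $1/M$ under the bound $\lvert x_3\rvert\le M$ |
| $x_3^2$ | 2 | Any accuracy under fixed full state constraints |

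## 6 Conclusion

For known analytic pure-feedback plants near a regular periodic reference, driven through a rational actuator without imaginary zeros, condition (22) decides whether arbitrarily accurate tracking is compatible with full state constraints. Dead time always requires an equal amount of preview. An unstable zero is an obstacle only when its index is too small for the constraints, and this never happens for plants that are non-affine in the input. Padé models consequently misrepresent the preview requirement of a delay at every order.

Sufficiency in Theorem 1 remains open for nonregular nominal outputs, and for exceptional zeros when only some states are constrained. The controllers also use increasingly fast signals as the tolerance decreases. The limits imposed by measurement noise and by a bounded input rate have not been determined here.
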